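# How Much Inhibition Can a Convergent Memristor Neural Network Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of weights and activations is needed when a memristor neural network is used as a memory or a signal processor. Di Marco, Forti, Pancioni, Innocenti and Tesi proved convergence for almost all initial conditions in a class of irreducible networks with positive interconnections. They asked whether positivity can be dropped. We determine how far it can be relaxed by weak, short-range inhibition. Consider networks in their model with $n$ neurons, unit capacitors and uniformly bounded total conductance per neuron. Suppose that the excitatory synapses form a strongly connected graph, with memductances uniformly bounded below and ON/OFF ratio at most $r$. Suppose also that each inhibitory synapse is bypassed by at most $\ell$ excitatory ones. For any sufficiently loose fixed conductance bounds, the threshold below which inhibition always preserves almost convergence is $n^{-(\ell-1)\alpha(r)+o(1)}$. Here $\alpha(r)$ is the positive exponent for which $|x|^{\alpha}$ has Muckenhoupt $A_\infty$ constant $r$ over intervals containing the origin. Below the threshold any number of inhibitory synapses is harmless. Above it, there are networks in which two of them produce a stable oscillation.

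## 1. Introduction

A feedback neural network can act as a content addressable memory only if its solutions settle at equilibrium points (EPs). Classical convergence theorems keep the weights fixed. In a memristor neural network (MNN), the weights move together with the activations.

Di Marco, Forti, Pancioni, Innocenti and Tesi [1] proved a general convergence theorem for this weight-activation dynamics. They reduce the network to a cooperative system on each invariant manifold and apply the theory of Hirsch [2, 3]. This requires positive interconnections, up to sign changes of the variables. Removing that requirement is left open in the conclusion of [1].

On a compact invariant region, an irreducible cooperative system remains eventually monotone under sufficiently small perturbations [2, 4]. One therefore expects each MNN to tolerate some inhibition. This qualitative principle does not say how the tolerance depends on the size of the network or on its devices.

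The simplest case is an inhibitory synapse $j\to i$ of strength $\varepsilon$, placed beside an excitatory path $j\to k\to i$ of strength of order one. This looks like a local perturbation, for which a small constant $\varepsilon$ should be safe. We show that no constant is safe. Under the assumptions of Sect. 2, the worst-case tolerance is $n^{-\alpha(r)+o(1)}$, with an explicit exponent determined by the ON/OFF ratio $r$.

The cause is the motion of the weights. A wave of high memductance can accelerate a signal, although all conductances stay bounded. A sufficiently fast signal crosses one weak synapse more easily than two strong ones, and so changes sign. Theorem 1 rests on a limit to this acceleration. Theorem 2 attains the exponent of that limit and uses the sign change to stabilize an oscillation.

### 1.1 Preliminaries

A system is *almost convergent* if the solution tends to an EP for Lebesgue almost all (a.a.) initial conditions. Inequalities and absolute values of matrices are entrywise.

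We use the following theorem of Hirsch [3; 5, Sect. 1]. Let $\mathcal K\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior. Suppose a semiflow has bounded orbits and is strongly monotone, i.e., $x(0)-y(0)\in\mathcal K\setminus\{0\}$ implies $x(t)-y(t)\in\operatorname{int}\mathcal K$ for $t>0$. Then, on each line with direction in $\operatorname{int}\mathcal K$, all but countably many points have an $\omega$-limit set consisting of EPs.

Write $\langle w\rangle_I$ for the mean of $w$ over an interval $I$. For $w>0$ with $w$ and $\ln w$ integrable, let
$$[w]_I=\langle w\rangle_I\exp(-\langle\ln w\rangle_I).$$
The supremum of $[\,|x|^\beta\,]_I$ over intervals containing $0$ is
$$\mathcal A(\beta)=\max_{0\le\theta\le1}\frac{1+\theta^{1+\beta}}{(1+\beta)(1+\theta)}\exp\Big(\beta-\frac{\beta\,\theta\ln\theta}{1+\theta}\Big).\tag{1}$$
For each $I$, the function $\ln[\,|x|^\beta\,]_I$ is strictly convex in $\beta$ and vanishes with its derivative at $0$. Thus $\mathcal A$ increases continuously from $1$ to $\infty$ on $[0,\infty)$. We define
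$$\alpha(r)=\mathcal A^{-1}(r).$$

**Lemma 1.**

(i) If $I\subset I'$, then $|I|\ln[w]_I\le|I'|\ln[w]_{I'}$.

(ii) $[\min(w,1)]_I\le[w]_I$.

(iii) Let $\rho>1$ and $0<a\le b$. Suppose $[w]_I\le\rho$ whenever $0\in I\subset[-b,b]$ and $|I|\ge a$. Then
$$\langle w\rangle_{[-b,b]}\le C_\rho\,(b/a)^{\alpha(\rho)}\langle w\rangle_{[-a,a]}.$$

*Proof.* See Appendix A. ∎

## 2. MNN Model with Inhibition

We take the model of [1] with unit capacitors and allow synapses of both signs. Let $\mathcal E_i$ and $\mathcal I_i$ be the disjoint sets of neurons $j\ne i$ that excite and inhibit neuron $i$. The equations are
$$\begin{aligned}\dot v_i&=-(G_i+q_i'(x_i))v_i+\sum_{j\in\mathcal E_i}q_{ij}'(\varphi_{ij})v_j-\sum_{j\in\mathcal I_i}q_{ij}'(\varphi_{ij})v_j,\\ \dot x_i&=v_i,\qquad\dot\varphi_{ij}=v_j.\end{aligned}\tag{2}$$
Here $v_i$ is a voltage, $x_i$ and $\varphi_{ij}$ are memristor fluxes, and $G_i\in\mathbb R$ is the sum of the passive and active conductances.

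The first assumption collects the device and boundedness hypotheses of [1].

**Assumption 1.** Each characteristic $q$ is $C^1$ with $q(0)=0$. Its derivative is positive and has positive finite limits $G^\pm$ at $\pm\infty$. For each $i$,
$$G_i+\min\{G_i^+,G_i^-\}>\sum_{j\in\mathcal E_i\cup\mathcal I_i}\max\{G_{ij}^+,G_{ij}^-\}.\tag{3}$$

The second fixes the scale against which inhibition is measured. Its parameters are $r>1$, $H\ge1$ and an integer $\ell\ge2$.

**Assumption 2.**

(a) $|G_i+q_i'|\le H$ for all $i$.

(b) For $j\in\mathcal E_i$ we have $g_{ij}\le q_{ij}'\le rg_{ij}$, with constants satisfying $g_{ij}\ge1/H$ and $\sum_{j\in\mathcal E_i}g_{ij}\le H$.

(c) The excitatory graph is strongly connected. Each inhibitory synapse $j\to i$ has a *bypass*, i.e., an excitatory path from $j$ to $i$ with at most $\ell$ edges.

The *inhibition level* $\varepsilon$ is the supremum of all inhibitory memductances. We take $n\ge2$ and denote by $D<n$ the directed diameter of the excitatory graph.

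As in [1], integrating (2) gives the flux-charge equations
$$\dot x_i=-G_ix_i-q_i(x_i)+\sum_{j\in\mathcal E_i}q_{ij}(x_j-Q_{ij})-\sum_{j\in\mathcal I_i}q_{ij}(x_j-Q_{ij})+Q_i,\tag{4}$$
where $Q=(Q_i,Q_{ij})$ consists of invariants of motion. The map $(v,x,\varphi)\mapsto(x,Q)$ is a $C^1$ diffeomorphism. By (3), $x_i\dot x_i<0$ whenever $|x_i|=\|x\|_\infty$ is large enough. Hence all solutions are bounded.

## 3. Main Results

**Theorem 1.** For every $\beta>\alpha(r)$ there is $c=c(r,\ell,H,\beta)>0$ with the following property. Every MNN that satisfies Assumptions 1 and 2 and has
$$\varepsilon\le c\,D^{-(\ell-1)\beta}$$
is almost convergent.

*Proof.* See Sect. 4. ∎

**Theorem 2.** For every $r>1$ there is $H_0(r)$ with the following property. Let $H\ge H_0(r)$, $\ell\ge2$ and $0<\beta<\alpha(r)$. For all large $n$ there is an MNN with at most $n$ neurons and smooth characteristics, satisfying Assumptions 1 and 2, such that:

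1. it has exactly two inhibitory synapses, and $\varepsilon\le Cn^{-(\ell-1)\beta}$ with $C=C(r,\ell,\beta)$;
2. all solutions of (2) starting in some nonempty open set tend to nonconstant periodic orbits.

*Proof.* See Sect. 5. ∎

Let $\varepsilon_*(n)$ be the infimum of the inhibition levels of the MNNs with at most $n$ neurons that satisfy both assumptions and are not almost convergent. Letting $\beta\to\alpha(r)$ in the two theorems gives the threshold.

**Corollary 1.** For fixed $r>1$, $\ell\ge2$ and $H\ge H_0(r)$,
$$\varepsilon_*(n)=n^{-(\ell-1)\alpha(r)+o(1)}.$$

**Remark 1.** Formula (1) gives $\alpha(4)\approx2.1$, $\alpha(10)\approx3.1$ and $\alpha(100)\approx5.2$. The exponent grows logarithmically with $r$.

**Remark 2.** Suppose the excitatory weights are constant. Then Theorem 1 applies with every $r>1$, and $\alpha(r)\to0$ as $r\to1$. The tolerance is therefore at least $n^{-o(1)}$. The polynomial loss in Corollary 1 is caused by the weight dynamics.

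## 4. Proof of the Convergence Result

The proof has three steps:

1. We prove a speed limit for walks in a varying environment (Sect. 4.1).
2. We absorb slow inhibitory walks into their bypasses (Sect. 4.2).
3. We control the remaining walks and construct an invariant cone (Sect. 4.3).

Throughout this section $\delta=1/100$.

### 4.1 A Speed Limit

Fix $\rho>1$, $\beta>\alpha(\rho)$ and $\Lambda\ge1$. For $T\ge1$ put $h=T/\lceil T^{1+\beta}\rceil$. Let $M\ge0$ be a matrix with row sums at most $\Lambda$. Assume that any vertex can be reached from any other by at most $T$ edges whose entries are at least $1/\Lambda$.

A walk $\pi$ in the graph of $M$ may use loops, and $|\pi|\ge0$ is its number of steps. Let $M(\pi)$ be the matrix whose only nonzero entry, in position (end, start), is the product of the entries of $M$ along $\pi$. Given an integer $J$, a *slot matrix* is a sum
$$\sum_\pi w(\pi)M(\pi)\frac{h^{|\pi|}}{|\pi|!},\tag{5}$$
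where $1\le w(\pi)\le\rho^{|\pi|}$. On the walks with $|\pi|\ge J$ we require that either $w=1$ throughout or $w=\rho^{|\pi|}$ throughout. For example, $e^{hM}$ is a slot matrix.

**Lemma 2.** For every sufficiently large $J$ there is $T_0$ such that the following holds for $T\ge T_0$. Expand any entry of a product of $4T/h$ slot matrices by (5). The terms in which one of the middle $2T/h$ walks has at least $J$ steps contribute at most a fraction $\delta$ of that entry. The lower bound on $J$ depends only on $\rho,\beta$, and $T_0$ only on $\rho,\beta,\Lambda,J$.

*Proof.* Normalize the terms to obtain a probability distribution. Divide $[0,4T]$ into slots of length $h$, and give the steps of each slot uniformly distributed ordered times in that slot. This produces a random walk with $N$ steps and times
$$0=t_0<t_1<\dots<t_N<t_{N+1}=4T.$$

The entry is at least $\Lambda^{-T}$, as one sees by keeping a single connecting path. Walks with $N$ steps contribute at most $(4T\rho\Lambda)^N/N!$. Hence $N\le CT$ with probability $1-o(1)$ as $T\to\infty$. From now on we condition on a sequence of edges with $N\le CT$. The density of the times is proportional to the product of the factors $w$.

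*Comparison with uniform times.* Fix $i<j$ and condition on all times except $t_{i+1},\dots,t_{j-1}$. Relative to uniform ordered points in $[t_i,t_j]$, their density is at most
$$\rho^{\,j-i+2J}.\tag{6}$$
Indeed, a slot with $m$ free steps and no fixed step has its factor in $[1,\rho^m]$. At most two slots can contain both kinds of steps. If such a slot has fewer than $J$ fixed steps, its factor lies in $[1,\rho^{m+J}]$. Otherwise its factor is a constant times a number in $[1,\rho^m]$.

*Durations of blocks.* Choose $\rho<\rho_1<\rho_2$ with $\alpha_2:=\alpha(\rho_2)<\beta$. Choose an integer $L$ with $eL\rho_1(\rho/\rho_1)^L\le e^{-3}$.

Consider $p$ consecutive durations $t_{i+jL}-t_{i+(j-1)L}$, $1\le j\le p$. For uniform times, their ratios $y_j$ to their sum have the Dirichlet density $\Gamma(pL)\Gamma(L)^{-p}\prod y_j^{L-1}$ on a simplex of volume $1/(p-1)!$. Their arithmetic mean exceeds $\rho_1$ times their geometric mean exactly when $\prod y_j<(p\rho_1)^{-p}$. For uniform times this has probability at most
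$$\frac{\Gamma(pL)}{\Gamma(L)^p(p-1)!}(p\rho_1)^{-p(L-1)}\le(eL\rho_1^{1-L})^p,$$
where we used $(pL)!\le p^{pL}(L!)^p$ and $p!\ge(p/e)^p$. By (6), the actual probability is at most $\rho^{2J}e^{-3p}$.

Put $p_0=\lceil\ln T\rceil$. With probability $1-o(1)$, this event occurs for no $i$ and no $p\ge p_0$. Call such a timing *regular*.

*Durations of windows.* Call $k$ *central* if $t_k\in[T,3T]$ and $\min(k,N+1-k)=bL$ for an integer $b$. The *window* of $k$ is the index range $[k-Lp_0,k+Lp_0]\cap[0,N+1]$. We claim that, for a regular timing, the window of each central index lasts at least $c_1T^{-\alpha_2}$, with a constant $c_1>0$.

We have $t_{k+bL}-t_{k-bL}\ge T$, which proves the claim if $b\le p_0$. Otherwise define a step function $u$ on $[-b,b]$ by
$$u=t_{k+jL}-t_{k+(j-1)L}\quad\text{on }(j-1,j).$$
Round any interval $I$ with $|I|\ge p_0$ outwards to integer endpoints. Lemma 1(i) gives $[u]_I\le\rho_1^{1+2/p_0}\le\rho_2$ for large $T$. By Lemma 1(iii), the window lasts at least $T(p_0/b)^{1+\alpha_2}/C_{\rho_2}$. The claim follows because $b\le CT$.

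*Crowded slots.* Let $2L\le J<Lp_0$. Among any $J$ consecutive steps in a middle slot there is a central index, and all $J$ steps lie strictly inside its window.

For fixed $k$, consider the event that its window lasts at least $c_1T^{-\alpha_2}$ and has $J$ interior times within an interval of length $h$. By (6), this event has probability at most
$$\rho^{2Lp_0+2J}(2Lp_0)^J\big(hT^{\alpha_2}/c_1\big)^{J-1}.$$
This is $o(1/T)$ if $(J-1)(\beta-\alpha_2)>2L\ln\rho+1$. Summing over $k\le CT$ completes the proof. ∎

### 4.2 Absorbing Slow Inhibitory Walks

Choose $K>H$ with $K+H\le r(K-H)$. Let $M_0$ have diagonal entries $K-H$, entries $g_{ij}$ on excitatory edges, and zeros elsewhere. Let $E$ be the adjacency matrix of the inhibitory edges.

Take two solutions of (4) with the same $Q$. Their difference, multiplied by $e^{Kt}$, solves
$$\dot z=(A(t)-B(t))z,\qquad M_0\le A(t)\le rM_0,\quad0\le B(t)\le\varepsilon E.\tag{7}$$
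We consider all systems (7) with piecewise continuous coefficients.

Choose $\nu\in(1/2,1)$ so that $\rho=r/\nu^2$ satisfies $\alpha(\rho)<\beta$, and put $M=\nu(M_0+\varepsilon E)$. Each neuron has at most $H^2$ excitatory inputs, hence at most $\ell H^{2\ell}$ inhibitory ones. So, for $\varepsilon\le1$ and $T\ge D$, the matrix $M$ satisfies the hypotheses of Sect. 4.1 with $\Lambda=\Lambda(r,\ell,H)$.

Take $J$ as in Lemma 2 and so large that
$$\nu^{-1}(r/\nu)^m+2\le\rho^m\qquad(m\ge J).\tag{8}$$
Put $T_1=\max(D,T_0)$ and let $T\in[T_1,2T_1]$. By the choice of $c$ in Theorem 1, we can make $\xi=\varepsilon H^\ell h^{1-\ell}$ as small as we wish.

Expand the propagator $\Psi$ of (7) over one slot in its Peano–Baker series. For a walk $\pi$ with $m$ steps, let $b(\pi)$ be $h^m/m!$ times the product of the entries of $M_0+\varepsilon E$ along $\pi$. The coefficient of $\pi$ has modulus at most $r^mb(\pi)$. It is at least $b(\pi)$ if $\pi$ has no inhibitory edge.

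Fix a bypass for each inhibitory edge. Suppose $m<J$ and $\pi$ has $j\ge1$ inhibitory steps. Replacing them by their bypasses gives a walk $\pi^*$ with the same endpoints, and
$$b(\pi)\le(\ell J)!\,\xi^j\,b(\pi^*).$$
Reset the coefficient of $\pi$ to $\nu^mb(\pi)$, and compensate by changing the coefficient of $\pi^*$. This leaves $\Psi$ unchanged. Each $\pi^*$ arises from at most $2^{\ell J}$ walks. So, for small $\xi$, its coefficient changes by a factor in $[\nu,1/\nu]$.

Now $\Psi$ has the form (5), with $1\le w\le\rho^m$ for $m<J$ and $|w|\le\nu^{-1}(r/\nu)^m$ for $m\ge J$. Replacing the latter weights by $1$ gives a slot matrix $P$. Replacing them by $\rho^m$ gives a slot matrix $\bar P$. By (8),
$$|\Psi-P|\le\bar P-P.\tag{9}$$

Inequality (9) passes to products. From now on $\Psi,P,\bar P$ denote products over a time interval of length $2T$. Lemma 2 gives
$$X(\bar P-P)Y\le\delta\,X\bar PY\tag{10}$$
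whenever $X$ and $Y$ are products of $T/h$ slot matrices.

### 4.3 An Invariant Cone and Proof of Theorem 1

Enlarge the class (7) by adding an arbitrary piecewise continuous matrix of norm at most $\gamma$ to the coefficients. Call these systems *admissible*.

We have $P\ge e^{2T_1M}$, and the latter matrix has positive entries. So we can choose $\gamma>0$, depending on the network, such that every admissible propagator over time $2T$ has the form
$$\Psi=P+N,\qquad|N|\le\bar N:=\bar P-(1-\delta)P\le\bar P.$$
By (10),
$$X\bar NY\le2\delta X\bar PY,\qquad X\bar PY\le(1-\delta)^{-1}XPY.\tag{11}$$

**Proposition 1.** Let $F=e^{2T_1M}$. Every admissible propagator $\Phi$ over a time at least $2T_1$ satisfies $F\Phi F\ge0$.

*Proof.* Choose $T\in[T_1,2T_1]$ so that $\Phi=\Psi_k\cdots\Psi_1$, with each factor of duration $2T$. Split $P_i=P_i^+P_i^-$ into its later and earlier halves, and put $P_0^+=P_{k+1}^-=e^{TM}$. Define
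$$R_i=P_i^-P_{i-1}^+,\qquad Y_0=I,\qquad Y_i=P_i^-\Psi_{i-1}\cdots\Psi_1P_0^+.$$
Expand each $\Psi_j=P_j+N_j$ and sort the terms by the last $P_j$ used. This gives
$$Y_i=R_iY_{i-1}+\sum_{j=0}^{i-2}P_i^-N_{i-1}\cdots N_{j+1}P_j^+Y_j.\tag{12}$$

Consider a run of $p=i-1-j$ factors $N$. Bound the first, third, and subsequent odd factors by $\bar N$, and the others by $\bar P$. Each $\bar N$ then has at least $T/h$ slot matrices on both sides. Apply the first inequality of (11) to each $\bar N$, and then the second to each $\bar P$. The result is
$$|P_i^-N_{i-1}\cdots N_{j+1}P_j^+|\le\frac{(2\delta)^{p/2}}{(1-\delta)^p}R_i\cdots R_{j+1}\le6^{-p}R_i\cdots R_{j+1}.$$

We prove $Y_i\ge\frac12R_iY_{i-1}\ge0$ by induction. The earlier cases give $R_{i-1}\cdots R_{j+1}Y_j\le2^pY_{i-1}$. So the sum in (12) has modulus at most
$$\sum_{p\ge1}3^{-p}R_iY_{i-1}=\tfrac12R_iY_{i-1},$$
as required. Thus $Y_{k+1}=e^{TM}\Phi e^{TM}\ge0$. Multiplying on both sides by $e^{(2T_1-T)M}\ge0$ proves the proposition. ∎

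Let $\mathcal K$ be the closed convex cone generated by the vectors $\Phi Fv$, with $v\ge0$ and $\Phi$ as in Proposition 1. It is invariant under all admissible systems. It has nonempty interior because $\Phi F$ is invertible. It is pointed because $F$ is invertible and $F\mathcal K\subset\mathbb R_+^n$.

Let $z$ solve (7) with $z(0)\in\mathcal K\setminus\{0\}$, and fix $t>0$. Since $z$ never vanishes, for every small vector $u$ the curve $\tilde z(s)=z(s)+su$ solves an admissible system on $[0,t]$. The added matrix is
$$(u-s(A-B)u)\,\tilde z^\top/\|\tilde z\|^2.$$
Hence $z(t)+tu\in\mathcal K$, and so $z(t)\in\operatorname{int}\mathcal K$. Thus (4) is strongly monotone for every $Q$.

We finish as in [1]. By Hirsch's theorem and Fubini's theorem, a.a. solutions of (4) have an $\omega$-limit set consisting of EPs. Fix $(Q_{ij})$. By Sard's theorem, the EPs are isolated for a.a. $(Q_i)$. A connected limit set of EPs is then a single point. The nonconvergent pairs $(x,Q)$ form a Borel set, which is null by Fubini's theorem. The change of variables of Sect. 2 transfers this conclusion to (2). ∎

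## 5. Construction of the Oscillating Networks

The construction also has three steps:

1. We build a time-varying chain in which a weak inhibitory shortcut reverses the sign of a signal (Sect. 5.1).
2. We use the chain to cancel the only unstable mode of a linear system (Sect. 5.2).
3. We realize that system as part of the variational equation along a periodic orbit of an autonomous MNN (Sect. 5.3).

Auxiliary symbols are local to this section. Choose $R$ with $\max\{\mathcal A(\beta),\sqrt r\}<R<r$. Then choose integers $L,K\ge2$ so large that
$$\theta:=eL(\mathcal A(\beta)/R)^L<1,\qquad R\,(eL)^{-1/L}e^{-\beta/K}>R^{0.95}.\tag{13}$$
Let $m$ be a large integer, and put
$$B=Km,\qquad W=2BL,\qquad N=W+\ell+1,\qquad\kappa=BL+1.$$
Constants in Sects. 5.1 and 5.2 do not depend on $m$.

### 5.1 A Chain That Reverses Signs

Consider the chain
$$\dot u_1=-u_1+z_1,\qquad\dot u_{k+1}=-u_{k+1}+a_k(t)u_k-\eta\,\mathbf 1_{\{k+1=\kappa+\ell\}}u_\kappa\quad(1\le k<N),\tag{14}$$
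with input $z_1$. The $\ell$ edges from $u_\kappa$ to $u_{\kappa+\ell}$ bypass a shortcut of weight $-\eta$. Group the preceding edges, in order, into blocks $-B,\dots,-1$ of $L$ edges each. Group the following edges into blocks $1,\dots,B$ in the same way.

Put $w(x)=\min(1,|x/m|^\beta)$. For $1\le b\le B$ define the time intervals
$$I_b=\Big[L\int_0^{b-1}w,\;L\int_0^bw\Big],\qquad I_{-b}=-I_b.$$
They tile an interval $[-\tau,\tau]$ with $2\tau\le W$. The shortest have length
$$h=|I_{\pm1}|=Lm^{-\beta}/(1+\beta).$$
If edge $k$ belongs to a block $b$ with $|b|\ge2$, let $a_k=R$ on $I_b$. In all other cases let $a_k=1$.

A *passage* through the chain consists of an entry time $s$, increasing crossing times for its edges, and an exit time $t$. Give passages the density $e^{-(t-s)}$. This defines a measure $\mu_0$ on passages using the bypass and a measure $\mu_1$ on those using the shortcut. For fixed $s$, each is a probability measure with mean duration at most $N$.

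Let $a$ be the product of the $a_k$ at the crossing times. Call a crossing *rewarded* if its factor is $R$. The impulse response of (14) is obtained by integrating $a$ against $\mu=\mu_0-\eta\mu_1$, with the entry and exit times fixed.

**Lemma 3.** There is a constant $C_0$ such that, for $\eta=C_0h^{\ell-1}$ and large $m$,
$$Z:=\int(a-1)\,d\mu\le-R^{0.9W}.$$

*Proof.* Only passages whose time span meets $[-\tau,\tau]$ contribute. Their mass under each $\mu_i$ is at most $2\tau+N\le2N$. Let $Z_i$ be the integral of $a$ over these passages with respect to $\mu_i$. Then $Z=Z_0-\eta Z_1+O(N)$.

*Lower bound for $Z_1$.* Keep the passages that cross each block $b$ during $I_b$ and the shortcut during $I_1$. Jensen's inequality gives $\prod_b|I_b|\ge L^{2B}e^{-2\beta m}$. Using $L!\le eL(L/e)^L$ and (13), we get
$$Z_1\ge e^{-W}R^{W-2L}\frac h{L+1}\prod_b\frac{|I_b|^L}{L!}\ge c\,hR^{0.95W}.\tag{15}$$

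*Upper bound for $Z_0$.* Passages with no reward on one side of the bypass contribute at most $2NR^{W/2}$.

For any other passage, consider the last rewarded edge before the bypass and the first one after it. Let them lie in blocks $-i$ and $j$, where $i,j\ge2$. Put $p=i+j-2$. The number of edges strictly between them is
$$k=pL+k_1+k_2+\ell,\qquad0\le k_1,k_2<L,$$
where $k_1$ and $k_2$ count the edges in blocks $-i$ and $j$.

Fix the entry time, the exit time, and all crossing times other than these $k$. Let $\bar I$ be the mean length of the $p+2$ intervals $I_{-i},\dots,I_j$. None of the $k$ edges is rewarded, so their crossing times contribute at most
$$\frac{((p+2)\bar I)^k}{k!}\le C\,(e\bar I/L)^k.\tag{16}$$

Compare this with passages that have the same fixed times and use the shortcut. Let them cross each full block $b$ during $I_b$ and the shortcut during $I_1$. Let them cross the remaining $k_1$ and $k_2$ edges during $I_{-i+1}$ and $I_{j-1}$, respectively. They contribute at least
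$$c\,h^{k_1+k_2+1}\prod_{-i<b<j,\ b\ne0}\frac{(R|I_b|)^L}{L!}.\tag{17}$$

All $p+2$ interval lengths lie between $h$ and $Cp^\beta h$. Jensen's inequality and Lemma 1(ii), applied on $[-i,j]$, give
$$\prod_{-i\le b\le j,\ b\ne0}|I_b|\ge(\bar I/\mathcal A(\beta))^{p+2}.$$
The ratio of (16) to (17) is therefore at most
$$Cp^Ch^{\ell-1}\Big[\frac{e^LL!}{L^L}\Big(\frac{\mathcal A(\beta)}R\Big)^L\Big]^p\le Cp^C\theta^ph^{\ell-1}.$$

Integrate over the fixed times. Each pair of rewarded edges then contributes at most $Cp^C\theta^ph^{\ell-1}Z_1$ to $Z_0$. There are at most $L^2p$ pairs for each $p$, so
$$Z_0\le C_1h^{\ell-1}Z_1+2NR^{W/2}.$$
Take $C_0=C_1+1$. The lemma follows from (15), because $1/h$ grows only polynomially with $W$. ∎

### 5.2 Cancelling the Unstable Mode

Put
$$g=R^{-2/3},\qquad\sigma=\frac{1-r^{-1/3}}6,\qquad\gamma=g^{N+1},\qquad S=\begin{pmatrix}0&1&1\\1&0&0\\1&19&-5\end{pmatrix}.$$
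Then $g\le1-6\sigma$, and $\gamma$ is a constant times $R^{-2W/3}$. The eigenvalues of $S$ are $2,-3,-4$, and
$$\phi(s):=e_1^\top(sI-\sigma S)^{-1}e_1=\frac{s(s+5\sigma)}{(s-2\sigma)(s+3\sigma)(s+4\sigma)}.$$
For large $m$ there is $\lambda\in(2\sigma,9\sigma/4)$ with $\gamma(1-\eta)\phi(\lambda)=1$. Set $d=1-\lambda$ and $\varepsilon=g^\ell\eta$.

Consider the following system in $(z,u)\in\mathbb R^3\times\mathbb R^N$:
$$\begin{aligned}\dot z&=\sigma Sz+gu_Ne_1,\qquad\dot u_1=-du_1+gz_1,\\ \dot u_{k+1}&=-du_{k+1}+ga_k(t)u_k-\varepsilon\,\mathbf 1_{\{k+1=\kappa+\ell\}}u_\kappa.\end{aligned}\tag{18}$$
Let $A^0$ be its matrix when all $a_k=1$.

**Proposition 2.** For large $m$, the eigenvalue $\lambda$ of $A^0$ is simple, and all other eigenvalues have real part less than $-5\sigma/2$. Let $\Pi$ be the spectral projection for $\lambda$. There are smooth $a_k$ with values in $[1,R]$, with $a_k-1$ compactly supported in $(-\tau,\tau)$, such that the propagator $U$ of (18) over $[-\tau,\tau]$ satisfies
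$$\Pi U\Pi=0.$$

*Proof.* The characteristic polynomial of $A^0$ is
$$(s+d)^N\det(sI-\sigma S)\,(1-\phi(s)\ell_N(s)),\qquad\ell_N(s)=\gamma\,\frac{1-\eta(s+d)^{\ell-1}}{(s+d)^N}.$$
On $\operatorname{Re}s\ge-5\sigma/2$ we have $|s+d|\ge1-5\sigma$. Hence $|\ell_N(s)|\le2(g/(1-5\sigma))^N\to0$. By Rouché's theorem this half-plane contains exactly one root, and $\lambda$ is a root.

First use the coefficients $a_k$ of Sect. 5.1. Divide $z$ by $e^{\lambda t}$ and $u_k$ by $g^ke^{\lambda t}$. System (18) becomes (14), together with
$$\dot z=(\sigma S-\lambda I)z+\gamma u_Ne_1.$$
When all $a_k=1$, this system has the equilibrium
$$z=\gamma(1-\eta)(\lambda I-\sigma S)^{-1}e_1,\qquad u_k=1-\eta\,\mathbf 1_{\{k\ge\kappa+\ell\}},$$
at which $z_1=1$. Consider the solution that equals this equilibrium for $t\le-\tau$.

The left eigenvector for $\lambda$ corresponds to the functional
$$E=\gamma(1-\eta)e_1^\top(\lambda I-\sigma S)^{-1}z+\gamma\sum_kl_ku_k,\qquad l_k=1-\eta\,\mathbf 1_{\{k\le\kappa\}}.$$
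Since $\gamma=O(\lambda-2\sigma)$ and $\gamma N\to0$, we have $0<E(-\tau)\le C$. Differentiation gives $\dot E=\gamma\sum_kl_{k+1}(a_k-1)u_k$.

Along a passage, $a-1=\sum_k(a_k-1)\prod_{i<k}a_i$. Moreover, $l_{k+1}$ is the total signed mass of the continuations from $u_{k+1}$. Therefore
$$E(\tau)-E(-\tau)=\gamma\int z_1(s)(a-1)\,d\mu.\tag{19}$$

We now bound the error made by replacing $z_1$ by $1$ in (19). Write $u_N=k_0*z_1+\mathcal Dz_1$. Here $k_0$ is the impulse response of (14) with all $a_k=1$, so $\|k_0\|_1\le2$. The function $\mathcal Dz_1$ is the density of $z_1(s)(a-1)\,d\mu$ with respect to the exit time. Variation of constants gives
$$z_1=1+\gamma\,k_1*\mathcal Dz_1,\tag{20}$$
where
$$k_1=k_2+\gamma\,k_2*k_0*k_1,\qquad k_2(t)=e_1^\top e^{(\sigma S-\lambda I)t}e_1\quad(t\ge0).$$
Since $|k_2|\le C$ and $\gamma\tau\to0$, we have $|k_1|\le C$ on $[0,2\tau]$.

Substitute (20) repeatedly into (19). The first term is $\gamma Z$. The $j$-th term integrates over $j$ successive passages with disjoint time spans, each meeting $[-\tau,\tau]$. These spans meet the $2B$ intervals $I_b$ at most $2B+j$ times in total. Each meeting yields at most $L$ rewards. So the $j$-th term has modulus at most
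$$(C\gamma N)^jR^{W+jL}.$$
The remainder obeys the same bound multiplied by $\sup_{t\le\tau}|z_1(t)|$, so it tends to zero. Lemma 3 now gives, for large $m$,
$$E(\tau)\le C-\gamma R^{0.9W}+C\gamma^2N^2R^W<0.$$

This inequality persists when the $a_k$ are approximated in $L^1$ by smooth functions of the required kind. Finally, replace $a_k$ by $1+\zeta(a_k-1)$ with $0\le\zeta\le1$. The value $E(\tau)$ is positive at $\zeta=0$ and negative at $\zeta=1$. It vanishes for some $\zeta$, and there $\Pi U\Pi=0$. ∎

### 5.3 Proof of Theorem 2

Fix a large $m$ and the coefficients of Proposition 2. Number the variables of (18) from $1$ to $N+3$, starting with $z$. For each edge $j\to i$ of $A^0$, with $j\ne i$, we shall choose smooth functions $s_{ij}$ and $f_{ij}$ that vanish at $0$. Put
$$q_{ij}=(s_{ij}+f_{ij})/2,\qquad p_{ij}=(s_{ij}-f_{ij})/2.$$
Use two neurons for each variable:
$$\begin{aligned}\dot x_i^+&=A^0_{ii}x_i^++\sum_j\big[q_{ij}(x_j^+)-p_{ij}(-x_j^-)\big],\\ \dot x_i^-&=A^0_{ii}x_i^-+\sum_j\big[p_{ij}(x_j^+)-q_{ij}(-x_j^-)\big].\end{aligned}\tag{21}$$

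The subspace $x^+=-x^-=y$ is invariant, and on it
$$\dot y_i=A^0_{ii}y_i+\sum_jf_{ij}(y_j).\tag{22}$$
Along a solution in this subspace, the variational equation of (21) splits into two parts. One is the variational equation of (22). The other governs the variation $\xi$ of $x^++x^-$:
$$\dot\xi_i=A^0_{ii}\xi_i+\sum_js_{ij}'(y_j(t))\xi_j.\tag{23}$$
We can thus choose $f$ to create an oscillation, and afterwards choose $s$ to stabilize it.

*Choice of $f$.* Fix $\delta\in(0,1/2)$ with $(R+\delta)/(1-\delta)\le r$. The van der Pol system
$$Y_1'=Y_2+Y_1-Y_1^3/3,\qquad Y_2'=-Y_1\tag{24}$$
has a hyperbolic attracting cycle. On it, $Y_1$ has exactly two zeros per period. They are simple and half a period apart. Let $V$ be smooth, compactly supported, and equal to $x-x^3/3$ near the range of $Y_1$.

For small $\omega>0$ set
$$f_{12}(y)=\omega y,\quad f_{21}(y)=-\omega y,\quad f_{13}(y)=\omega V(5y/\delta),\quad f_{31}(y)=\delta\sigma y.$$
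Set $f=0$ on $z_2\to z_3$ and on $u_N\to z_1$. Set $f(y)=\delta gy$ on $z_1\to u_1$ and on the positive chain edges. On the shortcut set $f(y)=-\varepsilon y$. For small $\omega$, we have $|f_{ij}'|\le\delta A^0_{ij}$ on every positive edge.

System (22) has slow variables $y_1,y_2$. The others form a stable linear system driven by $y_1$, with steady state $y_j=c_jy_1$. Here $c_3=\delta/5$. All $c_j$ are positive when $m$ is large, because $\varepsilon\to0$. The reduced system in the slow time $\omega t$ is (24).

A hyperbolic attracting cycle of the reduced system persists under a singular perturbation with exponentially stable fast dynamics [6]. So (22) has a hyperbolic attracting cycle $y(t)$, whose period $\mathcal T$ tends to infinity as $\omega\to0$. Choose the phase so that $Y_1(0)=0$. In slow time, $y_1\to Y_1$ in $C^1$. Also $y_j\to c_jY_1$ in $C^1$ for $j\ge3$, since $y_j$ is obtained from $y_1$ by a fixed stable linear filter.

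*Choice of $s$.* Let $j\to i$ be the $k$-th chain edge. For small $\omega$, the derivative of $y_j$ does not vanish on $[-\tau,\tau]$. We can therefore define
$$s_{ij}'(y_j(t))=ga_k(t)\qquad(|t|\le\tau),$$
and put $s_{ij}'=g$ outside $y_j([-\tau,\tau])$. This function is smooth. On all other edges, including the shortcut, let $s_{ij}(y)=A^0_{ij}y$.

On $[-\tau,\tau]$, equation (23) is exactly (18). The ranges $y_j([-\tau,\tau])$ shrink to $\{0\}$ as $\omega\to0$. By the $C^1$ convergence, the only other visits to these ranges during a period occur in an interval of length $o(\mathcal T)$ around $\mathcal T/2$. At all remaining times, (23) has matrix $A^0$. Its monodromy matrix is therefore
$$U'e^{A^0t_2}Ue^{A^0t_1},\qquad t_1,t_2=\mathcal T/2+o(\mathcal T),\quad\|U'\|\le e^{o(\mathcal T)}.$$

By Proposition 2, $e^{A^0t}=e^{\lambda t}\Pi+O(e^{-5\sigma t/2})$ and $\Pi U\Pi=0$. The norm of the monodromy matrix is thus at most
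$$\exp\big((\lambda-5\sigma/2)\mathcal T/2+o(\mathcal T)\big),$$
which tends to zero. Fix $\omega$ so small that this norm is less than $1$. Then $(y,-y)$ is a hyperbolic attracting cycle of (21).

*Verification of the assumptions.* Each positive edge of $A^0$ gives four excitatory synapses. Their memductances lie between $(1-\delta)A^0_{ij}/2$ and $(R+\delta)A^0_{ij}/2$, and are constant outside a compact set. The excitatory graph is strongly connected and has bounded degree.

On the shortcut, $q(y)=-\varepsilon y$ and $p=0$. This gives exactly two inhibitory synapses. Each has memductance $\varepsilon$ and a bypass with $\ell$ edges.

Realize the term $A^0_{ii}x$ as $-G_ix-q_i(x)$, with $q_i'=1$ on a large interval containing $0$ and all fluxes of the cycle in its interior. Outside that interval, increase $q_i'$ smoothly by a constant larger than every total input memductance. Since $A^0_{ii}\le0$, condition (3) holds. The vector field near the cycle is unchanged.

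We have $r^{-2/3}\le g\le1$, and $\sigma$ depends only on $r$. So Assumption 2 holds for all $H\ge H_0(r)$, for a suitable $H_0(r)$.

We have constructed (4) with $Q=0$. A hyperbolic attracting cycle persists for nearby $Q$, with a common attracted neighborhood. This gives an open set of pairs $(x,Q)$, and hence an open set of initial conditions of (2), as required.

The network has $2(N+3)=4KLm+O(1)$ neurons, and $\varepsilon=O(m^{-(\ell-1)\beta})$. Taking the largest $m$ for which the number of neurons is at most $n$ proves the theorem. ∎

## 6. Discussion

**Remark 3.** Robustness of convergence has also been studied near symmetric interconnection matrices. Di Marco, Forti and Tesi found Hopf bifurcations arbitrarily close to symmetry [7], and computed the exact convergence margin for a family of third-order cellular networks [8]. Corollary 1 concerns the margin around cooperative networks and its dependence on their size.

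**Remark 4.** Several ingredients come from earlier work.

- The flux-charge reduction and the final Sard–Fubini argument are those of [1].
- Khanin, Khmelev and Sobolevskii [9] showed that bounded time-dependent forcing can accelerate optimal paths without bound. Cannarsa and Cardaliaguet [10] used reverse Hölder inequalities to control optimal trajectories.
- Sharp inequalities for Muckenhoupt weights on an interval are due to Vasyunin [11]. The truncation principle in Lemma 1(ii) is known [12].
- Doubling variables to obtain a cooperative system is a standard device; see [13].
- The induction in Proposition 1 follows the usual proof that a polymer partition function does not vanish.

**Remark 5.** The threshold is a worst case over architectures and device characteristics. The characteristics in Theorem 2 are designed for the purpose, and we give no lower bound on the size of the oscillating basin. A particular architecture or device may tolerate more inhibition.

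## 7. Conclusion

The positivity hypothesis of [1] can be relaxed to allow any number of weak inhibitory synapses with short bypasses. Under Assumptions 1 and 2 with $H\ge H_0(r)$, the worst-case tolerance is $n^{-(\ell-1)\alpha(r)+o(1)}$, and two inhibitory synapses suffice to attain this exponent. It remains open whether the factor $n^{o(1)}$ can be replaced by constants, and what the exponent is for square arrays or HP memristors.

## Appendix A. Proof of Lemma 1

(i) We have
$$|I|\ln[w]_I=\min_{c>0}\int_I\big(w/c-1-\ln(w/c)\big),$$
and the integrand is nonnegative.

(ii) Put $w_t=\min(w,e^t)$. For a.a. $t$,
$$\frac d{dt}\ln[w_t]_I=\frac{|\{w>e^t\}\cap I|}{|I|}\Big(\frac{e^t}{\langle w_t\rangle_I}-1\Big)\ge0.$$
Compare $t=0$ with $t\to\infty$.

(iii) Let $\alpha=\alpha(\rho)$, and let $I=[-\theta,1]$ attain the maximum in (1) for $\beta=\alpha$. Let $u$ be the probability density on $I$ proportional to $|x|^\alpha$. Jensen's inequality gives
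$$\int_I\Big(u-\frac1{|I|}\Big)f\le\ln[e^f]_I+\int_Iu\ln(|I|u),\tag{25}$$
with equality for $f=\alpha\ln|x|$.

Let $\psi$ be the even part of $(u-1/|I|)\mathbf 1_I$, and put $k=\int\psi(x)\ln|x|\,dx$. The equality case gives
$$\alpha k=\ln\rho+\int_Iu\ln(|I|u)>0.$$
Apply (25) to $f(x)=\ln w(\pm sx)$ and average over the two signs. This gives
$$\int_{-1}^1\psi(x)\ln w(sx)\,dx\le\alpha k\qquad(a\le s\le b).\tag{26}$$

Define
$$\chi(x)=\frac1{|x|}\int_{|x|}^1\psi,\qquad F(s)=\int_{-1}^1\chi(x)\ln w(sx)\,dx.$$
Since $\psi$ is bounded and $\int_0^1\psi=0$, the function $\chi$ is bounded. Fubini's theorem gives $\int_{-1}^1\chi=k$. Substituting $y=sx$ and differentiating shows that $sF'(s)$ equals the left side of (26). Hence
$$F(b)-F(a)\le\alpha k\ln(b/a).$$

Finally, let $c_s=\ln\langle w\rangle_{[-s,s]}$. On $[-s,s]$, the function $\ln w-c_s$ has mean at least $-\ln\rho$. Its positive part has mean at most $1$. Its modulus therefore has mean at most $2+\ln\rho$, so $|F(s)-kc_s|\le2\|\chi\|_\infty(2+\ln\rho)$. It follows that $c_b-c_a\le\alpha\ln(b/a)+\ln C_\rho$. ∎
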